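\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\begin{document}

\title{Spurious Minima of the Lifted S-Stress on Sparse Random Unit Ball Networks: Rank 3 in the Plane, Rank 5 in Space}
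\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the landscape of the s-stress for noiseless, anchor-free Sensor Network Localization (SNL) in dimension $d=2,3$, when only distances below a radio range $r$ are observed. With complete distances, one extra dimension is known to remove all spurious local minima. We prove that this fails for typical sparse range-limited networks. Let $n$ sensors be drawn independently from any bounded density that is bounded away from zero on some ball, for example the uniform density on a square or a cube. If $nr^d\geq C\log n$ and $nr^{d+2}\log n\to0$, then with high probability the s-stress lifted to rank $2d-1$ has spurious local minima, separated from the global minima by explicit barriers. At logarithmic degree there are at least $n/\mathrm{polylog}(n)$ of them. Thus one extra dimension is not enough for a benign landscape in the plane, and the two extra dimensions used by the ``rank reduction'' method are not enough in space. The minima contain topological point defects, which are held in place by the randomness of the sensor positions. If the network surrounds a hole and $r$ is small, no upper bound on the degree is needed and the spurious minimum has a constant relative localization error. The topological obstruction disappears at rank $2d$; whether the landscape is benign there is left open.
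\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper is concerned with the use of over-parameterization in multi-hop Sensor Network Localization (SNL). Each sensor measures its distance to the others within radio range, and the positions are estimated by a local search on a least-squares cost. The search succeeds much more often when the sensors may move in a few extra dimensions. Li and Sun \cite{LiSun} built their ``rank reduction'' method on this effect: it optimizes in dimension $d+2$ and then shrinks the rank to the true dimension $d$. In their planar experiments it performs close to the rigidity limit. They asked whether the cost has spurious local minima under range-limited sampling, and what the lift does to its landscape. We show that, in three dimensions, spurious minima survive this lift in typical sparse networks, and that in the plane they survive a lift by one.

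\subsection{Mathematical Setup}
Let $d\in\{2,3\}$, and let the positions $\bp_1,\dots,\bp_n\in\R^d$ be independent with a common density $\nu$. Write $d_{ij}=\Vert\bp_i-\bp_j\Vert$ and $\bD^\star=(d_{ij}^2)$. Under the \emph{unit ball rule} the sample set is $\Omega=\{(i,j):i<j,\ d_{ij}<r\}$. The parameter
\begin{equation*}
N:=nr^d
\end{equation*}
is of the order of the mean degree. For $\bY=[\by_1,\dots,\by_n]^T\in\R^{n\times k}$, the s-stress \cite{Takane} at rank $k$ is
\begin{equation}\label{eq_sstress}
f(\bY)=\sum_{(i,j)\in\Omega}\big(\Vert\by_i-\by_j\Vert^2-d_{ij}^2\big)^2 .
\end{equation}
The measurements are exact and there are no anchors, so $\min f=0$ for $k\geq d$. A local minimizer with $f>0$ is called spurious, and a landscape that has one is not benign. We use the following quantitative version.

\begin{definition}
A point $\hat\bY$ is a \emph{trap of depth} $\beta>0$ if $f(\hat\bY)>0$ and $\hat\bY$ minimizes $f$ on the connected component of $\{f<f(\hat\bY)+\beta\}$ that contains it. This open component is the \emph{basin} of the trap.
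\end{definition}

A trap is a spurious local minimizer. A gradient flow that starts in its basin stays there, whatever Riemannian metric is used.

\subsection{Related Work}
The convex side of SNL is well understood. For uniform points in a cube and $N\geq C\log n$, Javanmard and Montanari \cite{JM} proved that trace minimization recovers the network exactly with high probability. In that model, the difficulties found below are therefore not caused by a lack of information.

Dimension relaxation for the non-convex problem was studied numerically in \cite{Fang,Tang,LiSun}. Lei et al.\ \cite{Lei} proved that related losses are non-convex with high probability on unit-disk networks, which does not decide whether spurious minima exist. The landscape theory is most advanced for complete measurements. At $k=d$, spurious minimizers exist for particular configurations \cite{Song,CMRB}. Criscitiello et al.\ \cite{CMRB} showed that a moderate lift removes them and conjectured that $k=d+1$ is enough. Criscitiello \cite{Cris} reached $k\geq2(d+1)$, and Yan and Zhao \cite{YanZhao} proved the conjecture. These theorems do not cover the unit ball rule. Our result shows that the conclusion of \cite{YanZhao} is false there, already for uniform points in a square.

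Several ideas in the proof come from other fields. Whitney \cite{Whitney} showed that maps from $d$ to $2d-1$ dimensions can have point singularities that no small perturbation removes. The classification of defects by homotopy groups \cite{Mermin} and their pinning by weak disorder \cite{Larkin} are classical in physics. Homotopy classes yield local minimizers of the Ginzburg--Landau energy on topologically nontrivial domains \cite{RS}, and of the Kuramoto energy on random geometric graphs on a circle \cite{DeVita}. Our theorem on networks with a hole follows that pattern. A square or a cube has no topology to keep a defect inside, so the main theorem needs a different argument. It is related in spirit to leave-one-out analysis \cite{Ma} and to the isolation lemma \cite{MVV}.

\subsection{Major Contributions}
All results concern \eqref{eq_sstress} with $d\in\{2,3\}$ and $k=2d-1$.
\begin{itemize}
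\item We give explicit configurations with a topological defect whose total s-stress is only of order $N^2r^4$, the cost of distorting a single radio neighborhood.
\item (Main) For every bounded density that is bounded away from zero on a ball, traps exist with high probability when $N\geq C\log n$ and $r^2N\log n\to0$. We bound their value, depth and number. For $d=3$, the lifted rank is exactly the rank $d+2$ used in \cite{LiSun}.
\item For a bounded network that surrounds a hole, with $r$ small and any $N\geq C\log n$, there is with high probability a trap whose relative error on the full distance matrix is bounded below by a constant.
\end{itemize}

\emph{Organization:} Section \ref{sec_back} defines a topological invariant of discrete configurations. Section \ref{sec_main} constructs the defects and states the theorems. Section \ref{sec_concl} discusses what remains open. The theorems are proved in the appendices.

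\emph{Notation:} $\Vert\cdot\Vert$ is the Euclidean or spectral norm, $B(\bz,a)$ is an open ball, and $\R_*^{k\times d}$ is the set of $k\times d$ matrices of rank $d$. Positive constants $c,C$ depend only on $\nu$ and the region on which it is bounded below, and may change between occurrences. A constant $C_\epsilon$ may also depend on the parameter $\epsilon$ introduced next.

\section{Background}\label{sec_back}
\subsection{Normalization and Regular Networks}
Set $\bx_i=\bp_i/r$ and $\bu_i=\by_i/r$, so that the radio range is $1$. For a finite node set $X$ and a configuration $\bU=(\bu_i)$ on it, define
\begin{gather*}
w_{ij}=\Vert\bu_i-\bu_j\Vert^2-\Vert\bx_i-\bx_j\Vert^2,\\
h_X(\bU)=\frac1{N^2}\sum_{i<j,\ \Vert\bx_i-\bx_j\Vert<1}w_{ij}^2 .
\end{gather*}
The pairs in this sum are the \emph{edges}. For the full node set, $f=N^2r^4h_X$. The part of the sum over edges with both ends in a set $B$ is denoted by $h_X(\bU;B)$. The value of $N$ is kept fixed when nodes are removed.

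Suppose $\nu\leq\nu_{\max}$ everywhere and $\nu\geq\nu_{\min}>0$ on an open ball or spherical shell. Let $\cO$ be that region scaled by $1/r$. Partition $\R^d$ into cubic \emph{cells} of side $\epsilon\leq10^{-3}$. We call $X$ \emph{regular} if
\begin{itemize}
\item every cell holds at most $4\nu_{\max}N\epsilon^d$ nodes, and
\item every cell inside $\cO$ holds at least $\nu_{\min}N\epsilon^d/4$ nodes.
\end{itemize}
Random networks are regular with high probability once $N\geq C_\epsilon\log n$ (Lemma \ref{lem_regular}).

In a regular set, a ball of radius $3$ holds at most $C_0N$ nodes, and a ball of radius $1/100$ inside $\cO$ holds at least $cN$. Here $C_0\geq1$ and $c$ do not depend on $\epsilon$. Consequently, for every affine map $a$ and every $B(\bz,1)\subset\cO$,
\begin{equation}\label{eq_affine}
\frac1N\sum_{\bx_i\in B(\bz,0.1)}\Vert a(\bx_i)\Vert^2\geq c\big(\Vert a(\bz)\Vert^2+\Vert\nabla a\Vert^2\big).
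\end{equation}
Indeed, a scalar affine function satisfies $|a|\geq|a(\bz)|+0.04\Vert\nabla a\Vert$ on a suitable ball of radius $1/100$ centered at distance $0.05$ from $\bz$.

\subsection{Local Frames and Charged Spheres}
Let $X$ be regular and $B(\bz,1)\subset\cO$. Put $\psi_i=\max\{1-2\Vert\bx_i-\bz\Vert,0\}$, and let $\bar\bx$ be the $\psi$-weighted mean of the nodes. Any two nodes with $\psi_i>0$ form an edge. The local covariance, frame and stress at $\bz$ are
\begin{align*}
\bS(\bz)&=\frac1N\sum_i\psi_i(\bx_i-\bar\bx)(\bx_i-\bar\bx)^T,\\
\bF(\bz)&=\frac1N\sum_i\psi_i\bu_i(\bx_i-\bar\bx)^T\in\R^{k\times d},\\
e(\bz)&=\frac1{N^2}\sum_{i<j}\psi_i\psi_jw_{ij}^2\leq h_X\big(\bU;B(\bz,\tfrac12)\big).
\end{align*}
All three are continuous in $(\bz,X,\bU)$.

\begin{lemma}\label{lem_frame}
For every $k$ and $\bU$, we have $c\bI\preccurlyeq\bS(\bz)\preccurlyeq C\bI$ and
\begin{equation*}
\Vert\bF(\bz)^T\bF(\bz)-\bS(\bz)^2\Vert\leq C\sqrt{e(\bz)}.
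\end{equation*}
Hence there is $\delta\in(0,1)$, independent of $\epsilon$, such that $e(\bz)\leq\delta$ implies $\bF(\bz)\in\R_*^{k\times d}$.
\end{lemma}
\begin{proof}
The bounds on $\bS$ follow from regularity and \eqref{eq_affine}. For numbers $b_i$ with sum zero,
\begin{equation}\label{eq_mds}
\Big\Vert\sum_ib_i\bu_i\Big\Vert^2-\Big\Vert\sum_ib_i\bx_i\Big\Vert^2=-\sum_{i<j}b_ib_jw_{ij}.
\end{equation}
For a unit vector $\bv$, take $b_i=\psi_i\bv^T(\bx_i-\bar\bx)/N$. The left side is $\Vert\bF\bv\Vert^2-\Vert\bS\bv\Vert^2$. Since $|b_i|\leq\psi_i/N$, Cauchy--Schwarz bounds the right side in absolute value by $C\sqrt{e(\bz)}$.
\end{proof}

Let $\cS\subset\cO$ be a sphere (a circle if $d=2$) at distance at least $1$ from the boundary of $\cO$, and let $e_\cS=\max_{\bz\in\cS}e(\bz)$. We call $\cS$ \emph{charged} if $e_\cS<\delta$ and the map $\bF:\cS\to\R_*^{k\times d}$ is not homotopic to a constant. Let $\sigma_\cS$ be $1$ if $\cS$ is charged and $0$ otherwise, and put
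\begin{equation*}
M_\cS(\bU)=\sigma_\cS\,(1-e_\cS/\delta)\in[0,1].
\end{equation*}

\begin{lemma}\label{lem_cont}
$M_\cS$ is continuous in $(X,\bU)$ and depends only on the nodes at distance less than $1/2$ from $\cS$. If $M$ is a finite sum of such functions, then $h_X$ attains its minimum on every nonempty set $\{M\geq m\}$.
\end{lemma}
\begin{proof}
Locality is clear from the definition. Where $e_\cS<\delta$, the homotopy class of $\bF$ is locally constant. Where $e_\cS\geq\delta$, continuity follows from $0\leq M_\cS\leq\max\{1-e_\cS/\delta,0\}$. Both $h_X$ and $M$ are unchanged when $\bU$ is translated on one connected component of the graph. After centering each component, the sublevel sets of $h_X$ are compact.
\end{proof}

The space $\R_*^{k\times d}$ retracts onto a Stiefel manifold, which is $(k-d-1)$-connected. So no sphere can be charged when $k\geq2d$. From now on $k=2d-1$.

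\section{The Lifted Landscape Under Unit Ball Rule}\label{sec_main}
We first construct a defect of bounded cost. We then state the main theorem, and finally consider networks with a hole.

\subsection{Two Isometric Cones}
The planar map below rolls a sheet of paper into a cone that is covered twice. The spatial map is the cone over an isometric immersion of the unit $2$-sphere into the unit $4$-sphere. Non-standard immersions of this kind go back to Ferus and Pinkall \cite{FP}. We verify directly the properties that we need.

\begin{proposition}\label{prop_cone}
For $d=2,3$ there is a map $\Phi:\R^d\to\R^{2d-1}$, positively homogeneous of degree one and $C^2$ away from the origin, such that $\nabla\Phi^T\nabla\Phi=\bI$ there. The restriction of $\nabla\Phi$ to the unit sphere is not homotopic to a constant in $\R_*^{(2d-1)\times d}$.
\end{proposition}
\begin{proof}
For $d=2$, define a map into $\R\times\mathbb{C}$ by
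\begin{equation*}
\Phi(\rho e^{\mathrm{i}\theta})=\tfrac\rho2\big(\sqrt3,\ e^{2\mathrm{i}\theta}\big).
\end{equation*}
The vectors $\partial_\rho\Phi$ and $\rho^{-1}\partial_\theta\Phi$ are orthonormal. Complete $\nabla\Phi(e^{\mathrm{i}\theta})$ to an element of $\mathrm{SO}(3)$ by the cross product. The resulting loop is a constant matrix multiplied on the left by a rotation through $2\theta$ and on the right by a rotation through $-\theta$. Its class in $\pi_1(\mathrm{SO}(3))=\mathbb{Z}_2$ is $2-1=1$.

For $d=3$, write points as $(t,\zeta)\in\R\times\mathbb{C}$ with $\zeta=\rho e^{\mathrm{i}\theta}$. Put $\gamma=2/\sqrt3$ and
\begin{align*}
P(\tau)&=\big(\gamma^{-1}\sinh\gamma\tau,\ \cosh\tau\big),\\
Q(\tau)&=\big(\gamma^{-1}\cosh\gamma\tau,\ \sinh\tau,\ \tfrac12\big).
\end{align*}
The ratio of the two components of $P$ has positive derivative and range $\R$. Hence $(t,\rho)=\lambda P(\tau)$ defines smooth coordinates $\lambda>0$, $\tau\in\R$ on the half-plane $\rho>0$. Define a map into $\R\times\mathbb{C}^2$ by
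\begin{equation*}
\Phi(t,\zeta)=\lambda\big(\gamma^{-1}\cosh\gamma\tau,\ e^{\mathrm{i}\theta}\sinh\tau,\ \tfrac12e^{2\mathrm{i}\theta}\big).
\end{equation*}
We have $\Vert Q\Vert^2-\Vert P\Vert^2=\gamma^{-2}-1+\frac14=0$ and $\Vert Q'\Vert=\Vert P'\Vert$, so $\Phi$ is isometric on each half-plane of constant $\theta$. The vector $\partial_\theta\Phi$ is orthogonal to $\partial_\lambda\Phi$ and $\partial_\tau\Phi$, and its squared norm is $\lambda^2(\sinh^2\tau+1)=\rho^2$. Thus $\nabla\Phi^T\nabla\Phi=\bI$ off the axis.

To extend $\Phi$ across the axis, put $\xi=\operatorname{sech}\tau$. For $t\neq0$,
\begin{equation*}
\Phi=\Big(\sqrt{t^2+\tfrac34\rho^2\xi^2},\ \operatorname{sgn}(t)\sqrt{1-\xi^2}\,\zeta,\ \tfrac12\rho\xi e^{2\mathrm{i}\theta}\Big).
\end{equation*}
As $|\tau|\to\infty$, $\log(\rho/|t|)=\log\gamma-(\gamma-1)|\tau|+o(1)$, and the derivatives of the remainder also tend to zero. So $\xi$ and its first two derivatives with respect to $\log(\rho/|t|)$ are $O((\rho/|t|)^{\kappa})$, where $\kappa=1/(\gamma-1)>6$. Near the axis, $\Phi$ therefore differs from $\operatorname{sgn}(t)(t,\zeta,0)$ by a term that vanishes together with its first two derivatives. Hence $\Phi$ is $C^2$ away from the origin, and $\nabla\Phi=\pm[\bI_3,\mathbf{0}]^T$ at the poles $(\pm1,0)$.

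Suppose that $\nabla\Phi$ were homotopic to a constant on the unit sphere. The bundle of normal planes would then be trivial. It would have a continuous orthonormal frame $(\mathbf{n}_1,\mathbf{n}_2)$ with $\det[\nabla\Phi,\mathbf{n}_1,\mathbf{n}_2]=1$. Rotation through $\theta$ about the axis acts on the image by $\mathbf{R}_\theta=\mathrm{diag}(1,e^{\mathrm{i}\theta},e^{2\mathrm{i}\theta})$. For $\bx$ on a meridian, $\mathbf{R}_\theta\mathbf{n}_1(\bx)$ is thus a unit normal at the rotated point. As $\theta$ runs over $[0,2\pi]$, it has a winding number relative to the frame at that point. By continuity, this number does not depend on $\bx$.

At both poles the normal plane is the last factor $\mathbb{C}$, in which the vector turns twice. The frames at the poles have opposite orientations in this plane, since $\det(-\bI_3)=-1$. The winding numbers are therefore $2$ and $-2$, a contradiction.
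\end{proof}

\begin{lemma}\label{lem_cone}
Let $X$ be regular, $\bz_0\in\R^d$ and $\bu_i=\Phi(\bx_i-\bz_0)$. There are constants $\Lambda,j_0$, independent of $\epsilon$, such that:
\begin{itemize}
\item[(1)] $h_X(\bU)\leq\Lambda$. If $B(\bz_0,R)$ holds no node and $R\geq1$, then $h_X(\bU)\leq CR^{d-4}$.
\item[(2)] Every sphere $\cS$ as in Section \ref{sec_back} with center $\bz_0$ and radius at least $j_0$ is charged.
\end{itemize}
\end{lemma}
\begin{proof}
Take $\bz_0=\mathbf{0}$. Since $\Phi$ is $1$-Lipschitz, $|w_{ij}|\leq1$ on edges. For an edge with $\Vert\bx_i\Vert\geq2$, let $\bv(t)=\frac{\mathrm{d}}{\mathrm{d}t}\Phi(\bx_i+t(\bx_j-\bx_i))$. This vector has constant norm $\Vert\bx_j-\bx_i\Vert$ and mean $\bu_j-\bu_i$ over $[0,1]$. By homogeneity $\Vert\nabla^2\Phi(\bx)\Vert\leq C/\Vert\bx\Vert$, so
\begin{equation*}
|w_{ij}|=\int_0^1\Vert\bv(t)-(\bu_j-\bu_i)\Vert^2\,\mathrm{d}t\leq C\Vert\bx_i\Vert^{-2}.
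\end{equation*}
Thus $h_X(\bU)\leq C\sum(1+\Vert\bz\Vert)^{-4}$, summed over the $\bz\in\mathbb{Z}^d$ whose unit cube holds a node. As $d<4$, this gives (1).

For $\bz\in\cS$ of large norm, $e(\bz)\leq C\Vert\bz\Vert^{-4}$, and Taylor's formula gives $\bF(\bz)=\nabla\Phi(\bz)\bS(\bz)+O(1/\Vert\bz\Vert)$. Linear homotopies within $\R_*^{k\times d}$ lead from $\bF$ to $\nabla\Phi\,\bS$ and then to $\nabla\Phi$. Now (2) follows from Proposition \ref{prop_cone}.
\end{proof}

\subsection{Traps in Sparse Random Networks}
\begin{theorem}\label{thm_main}
Let $d\in\{2,3\}$ and $k=2d-1$. Let $\nu$ be a bounded density that is bounded away from zero on some ball. There are constants $c,C>0$ such that, if $r=r_n$ satisfies
\begin{equation}\label{eq_regime}
N\geq C\log n,\qquad r^2N\log n\to0,
\end{equation}
then each of the following holds with probability tending to one.
\begin{itemize}
\item[(1)] The s-stress has a trap $\hat\bY\in\R^{n\times k}$ of depth $cr^4N^{3/2}/\sqrt{\log n}$, with
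\begin{equation*}
cN^2r^4\leq f(\hat\bY)\leq CN^2r^4 .
\end{equation*}
\item[(2)] If $d=3$, the trap can be chosen so that $f(\bY\bT)\geq cN^2r^3$ for every $\bY$ in its basin and every $\bT\in\R^{5\times3}$.
\item[(3)] For any prescribed sequence $t_n=o\big((r^2N\log n)^{-d/2}\big)$, there are at least $t_n$ traps as in (1), and the basin of none of them contains a congruent copy of another.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app_main}.
\end{proof}

Condition \eqref{eq_regime} allows all degrees from $C\log n$ up to $n^{2/(d+2)}$ divided by a logarithmic factor. When $N$ is of order $\log n$, part (3) applies to any $t_n=o(n/\log^{d+1}n)$. No assumption is made on the shape of the network.

The theorem has two consequences for rank reduction. First, in this regime a guarantee of the form ``the landscape is benign for all $k\geq k_0$'' requires $k_0\geq2d$. In the plane this bound equals the rank $d+2$ chosen empirically in \cite{LiSun}, while in space it is larger. Second, the truncated singular value decomposition in the shrinking step has the form $\bY\mapsto\bY\bT$. By part (2), applying it to the trap increases the s-stress by a factor of order at least $1/r$.

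The proof rests on a comparison of two scales. A defect has bounded normalized cost, and it must travel about $1/r$ radio ranges to leave the network. A monotone descent can therefore gain only $O(r)$ per unit of travel on average. On the other hand, we show that only $O(1)$ locations, in expectation, can host a defect at a cost within order $(N\log n)^{-1/2}$ of the optimum. Under \eqref{eq_regime} the second scale dominates, and so the defect meets a barrier. The argument needs no description of the minimizer near the defect.

\subsection{Networks Around a Hole}
An obstacle can hold the defect in place without any help from disorder. Let $\bD(\bY)=(\Vert\by_i-\by_j\Vert^2)$.

\begin{theorem}\label{thm_hole}
Let $d\in\{2,3\}$ and $k=2d-1$. Let $\nu$ be bounded with bounded support. Suppose that it vanishes on a ball and is bounded away from zero on a concentric spherical shell. There are $c,C,r_0>0$ such that, if $r\leq r_0$ and $N\geq C\log n$, then with probability at least $1-C/n$ there is a trap $\hat\bY$ of depth $cN^2r^4$ with
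\begin{equation*}
f(\hat\bY)\leq CN^2r^{8-d},\qquad
\frac{\Vert\bD(\hat\bY)-\bD^\star\Vert_F}{\Vert\bD^\star\Vert_F}\geq c .
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix \ref{app_hole}.
\end{proof}

Here $\sum_\Omega d_{ij}^4$ is of order $N^2r^{4-d}$. So the trap fits the observed squared distances to relative accuracy $O(r^2)$, although it is far from the true network.

\section{Conclusion and Discussion}\label{sec_concl}
For $d=2,3$, the noiseless, anchor-free s-stress of a sparse random unit ball network has spurious local minima at rank $2d-1$. They arise from the topology of the space of frames together with the fluctuations of the sample, and they occur even for uniform points in a convex region. The following questions are not settled here.
\begin{itemize}
\item \textbf{Rank $2d$}: Spheres cannot be charged when $k\geq2d$. It is natural to ask whether the landscape for uniform points in a cube is benign from this rank on.
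\item \textbf{Lower ranks}: For $d\leq k\leq2d-2$ the defects are curves or surfaces, whose cost grows with the size of the network. Our proof does not cover these ranks.
\item \textbf{Algorithms}: We do not estimate how often a random or spectral initialization reaches a trap, or whether a second optimization after truncation can repair it. The constant localization error is proved only for networks with a hole.
\item \textbf{Anchors}: Known long distances between anchors restrict the bending on which the cones rely, and may change the answer.
\end{itemize}

\appendices
\section{Proof of Theorem \ref{thm_main}}\label{app_main}
Here $\cO$ is a ball of radius proportional to $1/r$. A \emph{test ball} is a ball $B=B(\bz,1)$ with $\bz\in\frac12\mathbb{Z}^d$ and $3B:=B(\bz,3)\subset\cO$. Let $n_B$ be the number of nodes in $B$ and let $\mu_B\geq cN$ be its mean. With $C_1$ from Lemma \ref{lem_insert}, fix
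\begin{gather*}
\epsilon=\min\Big\{10^{-3},\frac{\delta}{4C_0C_1}\Big\},\\
s=\Big\lfloor\sqrt{N/\log n}\Big\rfloor,\qquad \eta=\frac{\delta s}{8C_0N}.
\end{gather*}
This is possible because $\delta,C_0,C_1$ do not depend on $\epsilon$. From here on, constants may depend on this $\epsilon$. Note that $s\geq1$ and that $\eta$ is of order $(N\log n)^{-1/2}$.

We work on the event $\cG$ of Lemma \ref{lem_regular} and take $n$ large. Since $s/N\to0$, on $\cG$ the set $X$ remains regular after the removal of any $s$ nodes.

The proof has three steps: we measure the position of a defect by a continuous function, bound the number of nearly optimal defect locations, and deduce a barrier.

\subsection{Counting Charged Spheres}
Fix a center $\bz_0$ and a large integer $J$ with $B(\bz_0,J+4)\subset\cO$. Let $\cS_j$ be the sphere of radius $j$ about $\bz_0$. Write $\sigma_j=\sigma_{\cS_j}$, set $\sigma_0=0$, and define
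\begin{equation*}
M_X(\bU)=\sum_{j=1}^JM_{\cS_j}(\bU).
\end{equation*}
Call $j\in\{0,\dots,J-1\}$ a \emph{jump} of $\bU$ if $\sigma_j\neq\sigma_{j+1}$.

\begin{lemma}\label{lem_count}
For regular node sets the following hold.
\begin{itemize}
\item[(1)] $\sum_je_{\cS_j}\leq h_X(\bU)$, and $0\leq\sum_j\sigma_j-M_X(\bU)\leq h_X(\bU)/\delta$.
\item[(2)] Adding or removing nodes inside one test ball, with the other $\bu_i$ kept fixed, changes $M$ by at most $3$.
\item[(3)] If $j$ is a jump, then $e(\bz)\geq\delta$ for some $\bz$ with $j\leq\Vert\bz-\bz_0\Vert\leq j+1$. There are at most $2h_X(\bU)/\delta$ jumps.
\end{itemize}
\end{lemma}
\begin{proof}
Open balls of radius $1/2$ centered on different spheres $\cS_j$ are disjoint, which gives (1). A test ball meets the open $1/2$-neighborhoods of at most three spheres, which gives (2).

If $e<\delta$ on the closed region between $\cS_j$ and $\cS_{j+1}$, then $\bF$ has rank $d$ there and provides a homotopy between its two restrictions. For $j=0$ it contracts the map on $\cS_1$ to a constant. In both cases $\sigma_j=\sigma_{j+1}$. Finally, the balls $B(\bz,1/2)$ obtained from distinct jumps of the same parity are disjoint. This gives (3).
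\end{proof}

By Lemmas \ref{lem_cone} and \ref{lem_count}(1), the cone centered at $\bz_0$ has $h_X\leq\Lambda$ and $M_X\geq J-j_0-\Lambda/\delta\geq3J/4$. For $m\leq3J/4$ we may therefore define
\begin{equation}\label{eq_profile}
E_X(m)=\min\{h_X(\bU):M_X(\bU)\geq m\}\in[0,\Lambda].
\end{equation}
This function is nondecreasing in $m$.

\subsection{A Leave-$s$-Out Estimate}
Fix an integer $m\in[J/4,J/2]$. Call a test ball $B$ \emph{$m$-hot} if some configuration $\bU$ satisfies
\begin{equation}\label{eq_hot}
\begin{gathered}
M_X(\bU)\geq m+3,\qquad h_X(\bU;B)\geq\delta,\\
h_X(\bU)\leq E_X(m-3)+2\eta .
\end{gathered}
\end{equation}
Different balls may use different configurations. Let $H_m$ be the number of $m$-hot balls on $\cG$, and $H_m=0$ off $\cG$.

\begin{lemma}\label{lem_hot}
$\mathbb{E}H_m\leq C$, uniformly in $m$, $J$ and $\bz_0$.
\end{lemma}
\begin{proof}
For each regular tuple $X'$ of $n-s$ nodes, select a minimizer $\bU^{X'}$ for $E_{X'}(m)$. The selection can be made Borel measurable \cite[Cor.~1]{BP}, because the constraint set is Borel with closed sections, the cost is Borel and continuous in $\bU$, and the minimum is attained. Put $\varphi_B(X')=h_{X'}(\bU^{X'};3B)$, and put $\varphi_B(X')=0$ if $X'$ is not regular. The selection does not depend on $B$, and the balls $3B$ have bounded overlap. Hence
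\begin{equation}\label{eq_budget}
\sum_B\varphi_B(X')\leq C\Lambda .
\end{equation}

Suppose $\cG$ holds and $B$ is $m$-hot, with $\bU$ as in \eqref{eq_hot}. Let $\operatorname{avg}_D$ denote the average over all sets $D$ of $s$ nodes in $B$. By Lemma \ref{lem_count}(2), the restriction of $\bU$ to $X\setminus D$ is feasible at level $m$. Each edge inside $B$ is removed for at least a fraction $s/n_B\geq s/(C_0N)$ of the sets $D$. Since $\delta s/(C_0N)=8\eta$,
\begin{equation}\label{eq_delete}
\operatorname{avg}_DE_{X\setminus D}(m)\leq h_X(\bU)-8\eta\leq E_X(m-3)-6\eta .
\end{equation}

Conversely, extend $\bU^{X\setminus D}$ to $X$ by Lemma \ref{lem_insert}. The extension is feasible at level $m-3$. Since $C_1\epsilon s/N\leq2\eta$,
\begin{equation}\label{eq_reinsert}
E_X(m-3)\leq E_{X\setminus D}(m)+2\eta+\frac{Cs}N\varphi_B(X\setminus D).
\end{equation}
Averaging \eqref{eq_reinsert} and using \eqref{eq_delete} gives $\operatorname{avg}_D\varphi_B(X\setminus D)\geq c$.

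On $\cG$ we have $n_B-s\geq\mu_B(1-C\sqrt{\log n/N})$, and the last factor is at least $1/2$ if the constant in \eqref{eq_regime} is large. The choice of $s$ then yields
\begin{equation*}
\binom{n_B}s\geq\frac{(n_B-s)^s}{s!}\geq c\,\frac{\mu_B^s}{s!}.
\end{equation*}
So the indicator of the event ``$\cG$ holds and $B$ is $m$-hot'' is at most
\begin{equation*}
\frac{C\,s!}{\mu_B^s}\sum_{D\subset[n],\,|D|=s}\mathbf{1}\{\bx_i\in B\ \forall i\in D\}\,\varphi_B(X\setminus D).
\end{equation*}
For a fixed index set $D$, the two factors in the summand are independent, and the first has mean $(\mu_B/n)^s$. As $\binom ns\leq n^s/s!$, the probability of the event is at most $C\,\mathbb{E}\varphi_B(X')$, where $X'$ consists of $n-s$ independent nodes. Summing over $B$ and applying \eqref{eq_budget} proves the lemma.
\end{proof}

\subsection{Existence of a Barrier}
Call an integer $l\in[J/4,3J/4]$ a \emph{barrier level} if
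\begin{equation}\label{eq_barrier}
M_X(\bU)=l\quad\Longrightarrow\quad h_X(\bU)>E_X(l)+\eta .
\end{equation}

\begin{lemma}\label{lem_barrier}
If $\eta J$ is large enough, the probability that $\cG$ holds and there is no barrier level is at most $C(\eta J)^{-c}$.
\end{lemma}
\begin{proof}
Put $K=\lceil\sqrt{\eta J}\rceil$, so that $K+3\leq J/4$. Choose an integer $m\in[J/4,J/2]$ uniformly and independently of $X$. On $\cG$, the function $E_X$ is nondecreasing with values in $[0,\Lambda]$. The increments $E_X(m+K+3)-E_X(m-3)$ therefore sum over $m$ to at most $(K+6)\Lambda$. By Markov's inequality, the probability that $\cG$ holds and
\begin{equation}\label{eq_flat}
E_X(m+K+3)\leq E_X(m-3)+\eta
\end{equation}
fails is at most $CK/(\eta J)$.

Suppose that $\cG$ and \eqref{eq_flat} hold and that there is no barrier level. For each $l=m+3,\dots,m+K+3$ there is then a configuration $\bU_l$ with $M_X(\bU_l)=l$ and
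\begin{equation*}
h_X(\bU_l)\leq E_X(m-3)+2\eta\leq\Lambda+1 .
\end{equation*}
Let $q=\lceil2(\Lambda+1)/\delta\rceil$. By Lemma \ref{lem_count}(1), the number of charged spheres of $\bU_l$ lies in $[l,l+q]$. So these configurations produce at least $K/(q+1)$ distinct sequences $(\sigma_j)$.

Each sequence is determined by its set of jumps, which has at most $q$ elements. For a jump $j$, let $\bz$ be given by Lemma \ref{lem_count}(3). Some test ball $B$ has its center within distance $1/2$ of $\bz$. It contains $B(\bz,1/2)$, so $h_X(\bU_l;B)\geq\delta$ and $B$ is $m$-hot. One test ball arises in this way from at most three values of $j$. Thus all jumps of all the $\bU_l$ lie in one set of size at most $3H_m$, and
\begin{equation*}
K/(q+1)\leq(3H_m+1)^q .
\end{equation*}
By Lemma \ref{lem_hot} and Markov's inequality, this has probability at most $CK^{-1/q}$. Adding the two bounds finishes the proof.
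\end{proof}

\subsection{Completion of the Proof}
\emph{Part (1).} Take $\bz_0$ to be the center of $\cO$ and $J$ of order $1/r$. Then $\eta J\to\infty$ by \eqref{eq_regime}. By Lemmas \ref{lem_barrier} and \ref{lem_regular}, a barrier level $l$ exists with probability tending to one.

Let $\hat\bU$ attain $E_X(l)$. By \eqref{eq_barrier}, the continuous function $M_X$ does not take the value $l$ on $\{h_X<h_X(\hat\bU)+\eta\}$. Hence $M_X>l$ on the component of this set that contains $\hat\bU$, and $\hat\bU$ minimizes $h_X$ on that component. As $M_X(\hat\bU)>0$ and $\sigma_0=0$, there is a jump, so $\delta\leq h_X(\hat\bU)\leq\Lambda$. Multiplying by $N^2r^4$ gives (1).

\emph{Part (2).} Every $\bU$ in the basin has at least $J/4$ charged spheres $\cS_j$. The frame of $\bU\bT$ is $\bT^T\bF$. Suppose it is invertible everywhere on a charged sphere. Then $\bT$ has rank $3$. With $\boldsymbol{\Pi}=\bT(\bT^T\bT)^{-1}\bT^T$, the homotopy $(1-t)\bF+t\boldsymbol{\Pi}\bF$ stays in $\R_*^{5\times3}$, since its product with $\bT^T$ is always $\bT^T\bF$. The map $\boldsymbol{\Pi}\bF$ factors through $\mathrm{GL}_3(\R)$, whose second homotopy group is trivial. This contradicts the charge.

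By Lemma \ref{lem_frame}, the local stress of $\bU\bT$ therefore exceeds $\delta$ somewhere on each of these spheres. Lemma \ref{lem_count}(1) gives $h_X(\bU\bT)\geq\delta J/4\geq c/r$, which is (2).

\emph{Part (3).} We may assume $t_n\geq1$. Since $t_n=o((\eta/r)^d)$, we can choose $J$ with $\eta J\to\infty$ and $(rJ)^{-d}/t_n\to\infty$. Pack $L\geq c(rJ)^{-d}$ disjoint balls $B(\bz_a,J+4)$ into $\cO$. By Lemma \ref{lem_barrier} and Markov's inequality, with probability tending to one at least $L/2$ centers have a barrier level. Each of them gives a trap $\hat\bU_a$ as in (1).

For distinct such centers, draw an arc $a\to b$ if $\hat\bU_a$ has $e(\bz)\geq\delta$ at some $\bz$ with $\Vert\bz-\bz_b\Vert\leq J$. Every out-degree is at most $\Lambda/\delta$. By Tur\'an's theorem, there are at least $cL\geq t_n$ centers with no arcs between them. Let $a\neq b$ be two of these. By Lemma \ref{lem_count}(3), every congruent copy of $\hat\bU_a$ has $M_X=0$ for the center $\bz_b$. It therefore lies outside the basin of $\hat\bU_b$. \qed

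\section{Proof of Theorem \ref{thm_hole}}\label{app_hole}
Take $\epsilon=10^{-3}$. Let $\cO$ be the scaled shell and $\cS$ its middle sphere. By Lemma \ref{lem_regular} we may assume that $X$ is regular. The rest of the proof is deterministic.

\subsection{The Minimizer and Its Barrier}
By Lemma \ref{lem_cone}, for small $r$ the cone centered in the hole has $h_X\leq Cr^{4-d}\leq\delta/4$ and makes $\cS$ charged. It thus satisfies $M_\cS\geq3/4$. Let $\hat\bU$ minimize $h_X$ on $\{M_\cS\geq1/2\}$. Then $h_X(\hat\bU)\leq Cr^{4-d}\leq\delta/4$.

If $M_\cS=1/2$, then $h_X\geq e_\cS=\delta/2$. So $M_\cS>1/2$ on the component of $\{h_X<h_X(\hat\bU)+\delta/4\}$ that contains $\hat\bU$, and $\hat\bU$ minimizes $h_X$ there. It remains to show that $h_X(\hat\bU)>0$ and to bound the error.

\subsection{Local Affine Fits}
For the configuration $\hat\bU$, let $\bar\bu$ be the $\psi$-weighted mean at $\bz$, and set
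\begin{equation*}
\bA(\bz)=\bF(\bz)\bS(\bz)^{-1},\qquad a_\bz(\bx)=\bar\bu+\bA(\bz)(\bx-\bar\bx).
\end{equation*}
Lemma \ref{lem_frame} gives $\Vert\bA^T\bA-\bI\Vert\leq C\sqrt{e(\bz)}$. If $\psi_i>0$, then $a_\bz(\bx_i)=\sum_j\alpha_{ij}\bu_j$, where
\begin{equation*}
\alpha_{ij}=\frac{\psi_j}{\sum_l\psi_l}+\frac{\psi_j}N(\bx_j-\bar\bx)^T\bS^{-1}(\bx_i-\bar\bx).
\end{equation*}
These numbers satisfy $|\alpha_{ij}|\leq C\psi_j/N$, $\sum_j\alpha_{ij}=1$ and $\sum_j\alpha_{ij}\bx_j=\bx_i$. By \eqref{eq_mds},
\begin{equation*}
\Vert\bu_i-a_\bz(\bx_i)\Vert^2=\sum_j\alpha_{ij}w_{ij}-\sum_{j<l}\alpha_{ij}\alpha_{il}w_{jl}.
\end{equation*}
Averaging and applying Cauchy--Schwarz, we get
\begin{equation}\label{eq_fit}
\frac1N\sum_i\psi_i\Vert\bu_i-a_\bz(\bx_i)\Vert^2\leq C\sqrt{e(\bz)} .
\end{equation}
If $\Vert\bz-\bz'\Vert\leq1/4$, the weights for both centers are at least $0.3$ on $B(\bz,0.1)$. Hence \eqref{eq_affine} and \eqref{eq_fit} give
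\begin{multline}\label{eq_compare}
\Vert a_\bz(\bz)-a_{\bz'}(\bz)\Vert+\Vert\bA(\bz)-\bA(\bz')\Vert\\
\leq C\big(e(\bz)+e(\bz')\big)^{1/4}.
\end{multline}
If $h_X(\hat\bU)=0$, then $\bA$ is constant on $\cS$, and $\bF=\bA\bS$ is homotopic to a constant. This contradicts the charge, so $\hat\bU$ is a trap.

\subsection{The Localization Error}
Let $W$ be a fixed closed shell in the original coordinates, inside the given shell and containing its middle sphere in the interior. Let $(\chi_\bz)$ be a smooth partition of unity formed by translates of one function, indexed by $\bz\in\frac1{20}\mathbb{Z}^d$, with $\chi_\bz$ supported in $B(\bz,1/8)$. Put $v=\sum_\bz\chi_\bz a_\bz$ on $W/r$.

For any $\bz'$ we have $v-a_{\bz'}=\sum_\bz\chi_\bz(a_\bz-a_{\bz'})$. Also $\sum_\bz e(\bz)\leq Ch_X(\hat\bU)\leq Cr^{4-d}$. Thus \eqref{eq_compare} gives
\begin{equation*}
\int_{W/r}\Vert\nabla^2v\Vert^4\leq Cr^{4-d},\qquad\sup_{W/r}\Vert\nabla v-\bA\Vert\leq Cr^{1-d/4}.
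\end{equation*}
The rescaled map $v_r(\bp)=rv(\bp/r)$ therefore has bounded gradient and satisfies $\int_W\Vert\nabla^2v_r\Vert^4\leq C$. By convexity and \eqref{eq_fit}, summed over $O(r^{-d})$ lattice points,
\begin{equation}\label{eq_close}
\frac1n\sum_{\bp_i\in W}\Vert\hat\by_i-v_r(\bp_i)\Vert^2\leq Cr^2 .
\end{equation}

Suppose the error bound fails for all $c$ and $r_0$. Then there is a sequence of regular networks with $r\to0$ whose relative errors tend to zero. Since $d<4$, the Sobolev space $W^{2,4}$ on the shell embeds compactly into $C^1$. After translating the configurations and passing to a subsequence, $v_r\to v_\infty$ in $C^1(W)$.

The limit preserves all distances in $W$. Otherwise it distorts, by a fixed amount, all distances between two small balls in $W$. Each ball holds a fixed fraction of the nodes by regularity. By \eqref{eq_close}, $\Vert\bD(\hat\bY)-\bD^\star\Vert_F/n$ would then stay bounded away from zero, whereas $\Vert\bD^\star\Vert_F\leq Cn$.

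So $v_\infty$ is an affine isometry, and $\bA$ converges uniformly on $\cS$ to a constant matrix of rank $d$. For small $r$ the map $\bF=\bA\bS$ is then homotopic to a constant on $\cS$. This again contradicts the charge. \qed

\section{Auxiliary Lemmas}
Test balls are defined as in Appendix \ref{app_main}, for either choice of $\cO$.

\begin{lemma}\label{lem_regular}
Let $\cG$ be the event that $X$ is regular, that every cell inside $\cO$ holds at least $\nu_{\min}N\epsilon^d/2$ nodes, and that $n_B\geq\mu_B-2\sqrt{\mu_B\log n}$ for every test ball. If $N\geq C_\epsilon\log n$, then $\mathbb{P}(\cG)\geq1-C_\epsilon/n$.
\end{lemma}
\begin{proof}
There are at most $C_\epsilon r^{-d}\leq C_\epsilon n$ cells and test balls inside $\cO$. By Chernoff's inequality, each lower bound fails with probability at most $n^{-2}$.

For the upper bounds, let $\mu_0=\nu_{\max}N\epsilon^d$. A cell with mean count $\mu\leq\mu_0$ holds more than $4\mu_0$ nodes with probability at most
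\begin{equation*}
\big(\mathrm{e}\mu/(4\mu_0)\big)^{4\mu_0}\leq(\mu/\mu_0)(\mathrm{e}/4)^{4\mu_0}.
\end{equation*}
The means of all cells sum to $n$, so a union bound completes the proof.
\end{proof}

\begin{lemma}\label{lem_insert}
Let $X'$ be regular, let $B$ be a test ball, and let $D$ be a set of $s\leq\epsilon N$ further nodes in $B$. Every configuration $\bU$ on $X'$ has an extension $\bU^+$ to $X'\cup D$ with
\begin{equation*}
h_{X'\cup D}(\bU^+)\leq h_{X'}(\bU)+\frac sN\big(C_1\epsilon+C_\epsilon h_{X'}(\bU;3B)\big),
\end{equation*}
where $C_1$ does not depend on $\epsilon$.
\end{lemma}
\begin{proof}
For each $a\in D$, independently choose a uniformly random old node $\ell_a$ from the cell of $\bx_a$, and set $\bu_a=\bu_{\ell_a}$. Then $\Vert\bx_a-\bx_{\ell_a}\Vert\leq2\epsilon$. For an old node $j$ put $\ell_j=j$. Fix $a\in D$ and divide its edges $(a,j)$ into two classes.

In the first class, $j$ is old and $\Vert\bx_a-\bx_j\Vert<1-2\epsilon$. Then $\ell_a$ and $j$ coincide or form an edge, and
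\begin{equation*}
w_{aj}^2\leq2w_{\ell_aj}^2+32\epsilon^2 .
\end{equation*}

The second class contains the remaining edges. Their other end is new, or lies in a spherical layer of thickness $2\epsilon$, which meets at most $C\epsilon^{1-d}$ cells. There are thus at most $C\epsilon N$ of them. For each, independently choose a uniformly random old node $b$ from the cell of $(\bx_a+\bx_j)/2$. It lies within distance $1/2+4\epsilon<1$ of both $\ell_a$ and $\ell_j$. The triangle inequality through $\bu_b$ gives
\begin{equation*}
w_{aj}^2\leq C\big(1+w_{\ell_ab}^2+w_{b\ell_j}^2\big).
\end{equation*}

Every residual on the right sides is zero or belongs to an old edge inside $3B$. Let $V=N^2h_{X'}(\bU;3B)$. Each random index takes any given value with probability at most $C_\epsilon/N$. The terms with one random index and one old index $j$ have total expectation at most $C_\epsilon V/N$ after summing over $j$. Each term with two independent random indices has expectation at most $C_\epsilon V/N^2$, and there are at most $CN$ such terms. Hence
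\begin{equation*}
\mathbb{E}\sum_jw_{aj}^2\leq C_1\epsilon N+C_\epsilon V/N .
\end{equation*}
Sum over $a\in D$ and divide by $N^2$. Some outcome of the random choices is no larger than the expectation.
\end{proof}

\end{document}
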